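\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\med}{med}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{A One-Contraction Proof of the Unique Nash Equilibrium in the Generation Game of Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microgrids that sell renewable energy to a common grid interact through their voltage angles. Chen and Zhu modeled this interaction as a game with generation limits, and their main theorem states that the game has exactly one Nash equilibrium. In this paper, we give a short proof of that theorem under the assumptions of their model: a connected grid, DC power flow with positive line coefficients, and a positive quadratic penalty on each player's angle. When it is written in terms of angles, the equilibrium condition is a fixed point equation whose map is a contraction. This one estimate gives existence, uniqueness, and every property of the power flow matrix that the proof needs. No determinant, eigenvalue, quadratic form or potential function is used. We also recover the convergence of the update algorithms of Chen and Zhu under a weak-coupling condition implied by theirs. Two small case studies illustrate the argument.
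\end{abstract}

\section{Introduction}
Renewable generation is increasingly owned by microgrids that act in their own interest. Each of them weighs the revenue from selling power against the cost of a large voltage angle at its bus. Since one injection moves the angles across the network, these decisions are coupled. Before any distributed controller is designed, one needs to know that the decisions determine a single operating point.

Chen and Zhu \cite{CZ} formulated this question as a non-cooperative game. Their main theorem \cite[Theorem 1]{CZ} asserts that the game has a unique Nash equilibrium (NE), at which each injection is a clipped linear function of the others. The difficulty comes from the generation limits, because it is not known in advance which players reach them. A contraction argument would make this knowledge unnecessary. However, the best response map need not be a contraction, and its iterates can cycle.

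In this paper, we remove this obstacle by changing the unknowns. Each microgrid tries to bring its angle to a fixed target. It is content exactly when the target is met or a generation limit blocks the way. This condition is the same whether we hold fixed the \emph{injections} or the \emph{angles} of the other buses. With the second choice, a bus depends on the rest of the grid only through the average angle of its neighbors. Averaging on a connected grid with a slack bus is a contraction, and the theorem follows.

This paper makes the following contributions.
\begin{enumerate}
\item We prove \cite[Theorem 1]{CZ} in full, for every connected DC grid with positive line coefficients and positive angle penalties. The only outside result used is the contraction principle in $\mathbb{R}^N$.
\item We obtain the invertibility of the power flow matrix, and the signs of the entries of its inverse, as a special case of the same contraction. No separate matrix theory is needed.
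\item We deduce the convergence results \cite[Theorems 2 and 3]{CZ} from one deterministic statement, which holds when the coupling between the players is weak.
\end{enumerate}

\subsection{Related Work}
The argument in \cite{CZ} uses the matrix-tree theorem, the Perron--Frobenius theorem, a Neumann series and Sylvester's criterion. It then partitions the players according to the limits they reach, and solves a linear subsystem. The sequel \cite{CZ2} quotes the resulting theorem. Invertibility of the subsystems does not by itself exclude equilibria with different partitions: the equations $x_1=\max(0,1-2x_2)$ and $x_2=\max(0,1-2x_1)$ have three solutions. Our proof does not partition the players.

The simplest earlier route that we know uses a potential function \cite{MS}. Bramoull\'e \textit{et al.} \cite{BKD} developed it for games with clipped linear best responses, and Liu \textit{et al.} \cite{Liu} applied it to a closely related voltage control game. The methods of Rosen \cite{Rosen} and of Parise and Ozdaglar \cite{PO} replace the potential by a monotonicity condition. All of these work with the players' actions and, for the present game, start from a definiteness property of the inverse power flow matrix. Remark 2 lists the steps that our proof removes.

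The tools that we use are classical. Relaxation in the node potentials is a standard way to solve nonlinear network equations \cite{Rheinboldt,BE}, and clipped averaging equations on networks are studied in \cite{MCF}. Maximum norms weighted by the distance to an absorbing node come from dynamic programming, and our weights adapt those of Tseng \cite{Tseng}. In Section \ref{schemes}, we combine the estimate of \cite[Appendix C]{CZ} with the usual argument for chaotic relaxation \cite{CM}. Our own contribution is the reduction of the game to the angle equation, to which these tools apply directly.

\subsection{Organization of the Paper}
Section \ref{problem} recalls the model, and Section \ref{Nash} establishes the unique equilibrium. Section \ref{schemes} treats the update algorithms. Section \ref{cases} works through two examples, and Section \ref{conclusion} closes with a summary.

\subsection{Notations and Conventions}
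For $x\le z$, we write $\med(x,y,z):=\min(z,\max(x,y))$ for the point of $[x,z]$ nearest to $y$. If each argument changes by at most $t$, then $\med$ changes by at most $t$, since this is true of $\min$ and $\max$. A map $T:\mathbb{R}^N\to\mathbb{R}^N$ is a \emph{contraction} if, for some norm and some $c<1$, we have $\|T(\mathbf{x})-T(\mathbf{y})\|\le c\|\mathbf{x}-\mathbf{y}\|$ for all $\mathbf{x},\mathbf{y}$. By the contraction principle \cite{Banach}, such a map has exactly one fixed point, and its iterates converge to that point from any start.

\section{Problem Formulation}\label{problem}
This section describes the grid and the game of \cite{CZ}.

\subsection{Power Flow Preliminaries}
The grid is a connected graph whose vertices are the buses $\mathcal{N}=\{1,\dots,N\}$ and a slack bus $r$. We write $j\sim i$ if a line joins $i$ and $j$, and such a line has a coefficient $B_{ij}>0$. Every vector of angles $\bth\in\mathbb{R}^N$ is extended by $\theta_r=0$. In the DC model, the net injection at bus $i\in\mathcal{N}$ is $P_i=\sum_{j\sim i}B_{ij}(\theta_i-\theta_j)$, or $\mathbf{P}=-\mathbf{B}\bth$ in matrix form. Define
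\begin{equation*}
d_i:=\sum_{j\sim i}B_{ij},\qquad m_i(\bth):=\sum_{j\sim i}\frac{B_{ij}}{d_i}\,\theta_j .
\end{equation*}
Thus $m_i(\bth)$ is a weighted average over the neighbors of bus $i$, and the power flow equations read
\begin{equation}\label{flow}
\theta_i=m_i(\bth)+P_i/d_i,\quad i\in\mathcal{N}.
\end{equation}
Corollary \ref{cor} below shows that $\mathbf{S}=[s_{ij}]:=-\mathbf{B}^{-1}$ exists. Hence, the same equations can also be written as
\begin{equation}\label{inverse}
\theta_i=\bar g_{-i}+s_{ii}P_i,\qquad \bar g_{-i}:=\sum_{j\in\mathcal{N}\setminus\{i\}}s_{ij}P_j .
\end{equation}

\textit{\textbf{Remark 1}}: In \cite{CZ}, $-\mathbf{B}$ is an invertible reduced Laplacian matrix. This entails positive line coefficients and a connected grid, so we have added no assumption.

\subsection{Game-Theoretic Framework}
The players are the $N_d$ microgrids at the buses $\mathcal{N}_d\subseteq\mathcal{N}$. Player $i$ has a fixed load $P_i^l$ and chooses a generation $P_i^g\in[0,P^g_{i,\max}]$. Equivalently, it chooses $P_i=P_i^g-P_i^l$ in $[a_i,b_i]$, where
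\begin{equation*}
a_i:=-P_i^l,\qquad b_i:=P_i^{\max}:=P^g_{i,\max}-P_i^l .
\end{equation*}
At each bus of $\mathcal{N}_g:=\mathcal{N}\setminus\mathcal{N}_d$ the injection is prescribed, and we let $a_i=b_i$ be its value. Player $i$ minimizes
\begin{equation}\label{cost}
\widetilde U_i=\psi_iP_i^g+\zeta(P_i^l-P_i^g)+\tfrac12\eta_i^2\theta_i^2,
\end{equation}
with $\theta_i$ given by \eqref{inverse}. Here $\psi_i$ is the generation cost per unit, $\zeta$ is the market price, and $\eta_i^2>0$ is the angle penalty. As in \cite{CZ}, this game is denoted by $\widetilde G$.

\textit{\textbf{Definition 1} (Nash Equilibrium)}: A profile $\mathbf{P}\in\prod_{i\in\mathcal{N}}[a_i,b_i]$ is an NE of $\widetilde G$ if no player $i$ can lower $\widetilde U_i$ by moving $P_i$ within $[a_i,b_i]$ while the other entries of $\mathbf{P}$ stay fixed.

\section{Analysis of the Game}\label{Nash}
We first study a map on the angles that involves no game, and then identify its fixed points with the equilibria.

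Given any real numbers $a_i\le b_i$ and $\gamma_i$, $i\in\mathcal{N}$, define $T:\mathbb{R}^N\to\mathbb{R}^N$ by
\begin{equation}\label{T}
T_i(\bth):=\med\Big(m_i(\bth)+\frac{a_i}{d_i},\ \gamma_i,\ m_i(\bth)+\frac{b_i}{d_i}\Big).
\end{equation}
By \eqref{flow}, this is the angle nearest to $\gamma_i$ that bus $i$ could reach if the angles of its neighbors were frozen.

\begin{lemma}\label{lem}
The map $T$ is a contraction.
\end{lemma}
\begin{proof}
The estimate is given in Appendix \ref{appA}.
\end{proof}

\begin{corollary}\label{cor}
The matrix $\mathbf{B}$ is invertible. Moreover, $s_{ji}\ge0$ and $s_{ii}>0$ for all $i,j\in\mathcal{N}$.
\end{corollary}
\begin{proof}
Given $\mathbf{P}$, take $a_j=b_j=P_j$ for all $j$. Then $\bth=T(\bth)$ is the system \eqref{flow}, which therefore has exactly one solution. If $\mathbf{P}$ is the $i$th unit vector, the iterates of $T$ from $\mathbf{0}$ are nonnegative. So is their limit $\bth$, the $i$th column of $\mathbf{S}$, and $s_{ii}=m_i(\bth)+1/d_i>0$.
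\end{proof}

Equations \eqref{flow} and \eqref{inverse} each express $\theta_i$ as an offset plus a positive multiple of $P_i$. The next observation says that the choice between them does not matter.

\begin{proposition}\label{prop}
Suppose that $\theta_i=u+kP_i$ with $u\in\mathbb{R}$ and $k>0$. Then $\theta_i=\med(u+ka_i,\gamma_i,u+kb_i)$ if and only if
\begin{equation}\label{E}
P_i\in[a_i,b_i]\quad\text{and}\quad
\begin{cases}
P_i=a_i & \text{if }\theta_i>\gamma_i,\\
P_i=b_i & \text{if }\theta_i<\gamma_i.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
A point of an interval is the nearest one to $\gamma_i$ exactly when it equals $\gamma_i$, or is the left end and lies above $\gamma_i$, or is the right end and lies below $\gamma_i$. The increasing bijection $x\mapsto u+kx$ sends $a_i$ and $b_i$ to the two ends, and $P_i$ to $\theta_i$.
\end{proof}

We now return to the game. Set $\gamma_i:=(\zeta-\psi_i)/(\eta_i^2s_{ii})$ for $i\in\mathcal{N}_d$, as in \cite{CZ}, and $\gamma_i:=0$ for $i\in\mathcal{N}_g$. For a player $i$, \eqref{inverse} gives $(\zeta-\psi_i)P_i=\eta_i^2\gamma_i(\theta_i-\bar g_{-i})$. Completing the square in \eqref{cost} yields
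\begin{equation*}
\widetilde U_i=\tfrac12\eta_i^2(\theta_i-\gamma_i)^2+\psi_iP_i^l+\eta_i^2\gamma_i\big(\bar g_{-i}-\tfrac12\gamma_i\big).
\end{equation*}
Only the first term depends on $P_i$. Therefore, $P_i$ is a feasible best response if and only if it brings $\theta_i$ as near to $\gamma_i$ as the limits allow, that is,
\begin{equation}\label{BR}
\theta_i=\med\big(\bar g_{-i}+s_{ii}a_i,\ \gamma_i,\ \bar g_{-i}+s_{ii}b_i\big).
\end{equation}
Comparing \eqref{BR} with \eqref{T} leads to the main theorem of \cite{CZ}.

\begin{theorem}\label{main}
Let the grid be connected, with $B_{ij}>0$ on every line and $\eta_i^2>0$ for every player. Then $\widetilde G$ has exactly one Nash equilibrium. At this equilibrium, for each $i\in\mathcal{N}_d$,
\begin{equation}\label{net}
P_i=\begin{cases}
-P_i^l, & \text{if }\gamma_i\le\bar g_{-i}-s_{ii}P_i^l,\\
P_i^{\max}, & \text{if }\gamma_i\ge\bar g_{-i}+s_{ii}P_i^{\max},\\
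(\gamma_i-\bar g_{-i})/s_{ii}, & \text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Appendix \ref{appB} makes the comparison by applying Proposition \ref{prop} twice.
\end{proof}

\textit{\textbf{Remark 2}}: The potential method \cite{BKD,Liu} also gives a short proof, but it needs more ingredients. One shows that $-\mathbf{B}$ is positive definite and transfers this property to $\mathbf{S}$. One uses the symmetry of $\mathbf{S}$ to check that $\frac12\sum_{i,j}s_{ij}P_iP_j-\sum_i\gamma_iP_i$ is a weighted potential. Compactness then gives existence. Uniqueness needs a further argument, in which first-order conditions and strict convexity show that a coordinatewise minimizer is the only global one. Here Lemma \ref{lem} supplies the matrix facts, existence and uniqueness together, and the remaining steps concern one real variable at a time. Even the symmetry $B_{ij}=B_{ji}$ is never used, so Theorem \ref{main} holds without it.

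\section{Update Schemes for the Generation Game}\label{schemes}
The proof of Theorem \ref{main} does not depend on this section. We include it to cover the other two theorems of \cite{CZ}.

At step $n$, some players replace their injections by the best responses
\begin{equation}\label{update}
P_i^{(n+1)}=\med\big(a_i,\ (\gamma_i-\bar g_{-i}^{(n)})/s_{ii},\ b_i\big),
\end{equation}
and the other players keep theirs. In the iterative update algorithm (IUA), all players update at every step. In the random update algorithm (RUA), player $i$ updates with probability $\tau_i>0$, independently from step to step. The distributed algorithm based on phasor measurement units (PDA) is the RUA with $\bar g_{-i}^{(n)}$ computed as $\theta_i^{(n)}-s_{ii}P_i^{(n)}$. By \eqref{inverse}, it has the same iterates. Let $\mathbf{P}^*$ be the NE, and define
\begin{equation*}
e_n:=\max_{i\in\mathcal{N}_d}|P_i^{(n)}-P_i^*|,\qquad
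\kappa:=\max_{i\in\mathcal{N}_d}\sum_{j\in\mathcal{N}_d\setminus\{i\}}\frac{s_{ij}}{s_{ii}} .
\end{equation*}

\begin{theorem}\label{conv}
In the setting of Theorem \ref{main}, suppose that $\kappa<1$. From any feasible start, $e_n$ is nonincreasing, and $e_n\to0$ if every player updates infinitely often. In particular, the IUA converges to the NE with $e_n\le\kappa^ne_0$, and the RUA and the PDA converge to it almost surely.
\end{theorem}
\begin{proof}
The argument is given in Appendix \ref{appC}.
\end{proof}

\textit{\textbf{Remark 3}}: Let $c_1:=(N_d-1)\max s_{ij}/s_{ii}$, with the maximum taken over distinct players. Chen and Zhu assume $c_1<1$ for the IUA, and $\bar\tau c_1<\underline\tau$ for the RUA, where $\underline\tau\le\tau_i\le\bar\tau$. Each of these conditions implies $\kappa\le c_1<1$. Thus Theorem \ref{conv} contains \cite[Theorems 2 and 3]{CZ}.

\section{Case Studies}\label{cases}
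Both examples have three players and can be checked by hand. We take $P_i^l=1$, $P^g_{i,\max}=2$ and $\psi_i=\zeta$. Then $[a_i,b_i]=[-1,1]$, $\gamma_i=0$, and the NE is $\mathbf{P}^*=\mathbf{0}$.

\subsection{Cycling Best Responses}
Consider the path $r,1,2,3$ with unit line coefficients. Here $s_{ij}=\min(i,j)$ and $\kappa=2$. Started at $\mathbf{P}=(1,1,1)$, the IUA alternates forever between $(1,1,1)$ and $(-1,-1,-1)$. Hence, the best response map is not a contraction in any norm. From the same state, the iterates of $T$ are
\begin{align*}
(3,5,6)&\to(2,4,4)\to(\tfrac32,\tfrac52,3)\to(\tfrac34,\tfrac74,\tfrac32)\\
&\to(\tfrac38,\tfrac58,\tfrac34)\to(0,\tfrac1{16},0)\to(0,0,0).
\end{align*}
These iterates are a computation only. In general, the intermediate angles need not correspond to feasible injections.

\subsection{A Game Without a Weighted Potential}
This example lies outside the symmetric model of \cite{CZ}. Let $B_{12}=B_{23}=B_{31}=2$, $B_{21}=B_{32}=B_{13}=1$, and $B_{ir}=1$ for all $i$. Then
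\begin{equation*}
\mathbf{S}=\frac1{31}\begin{bmatrix}14&9&8\\8&14&9\\9&8&14\end{bmatrix}.
\end{equation*}
If a weighted potential existed, the equality of its mixed derivatives would give $\lambda_is_{ij}=\lambda_js_{ji}$ for some positive numbers $\lambda_i$. This is impossible, since $s_{12}s_{23}s_{31}\ne s_{21}s_{32}s_{13}$. Our proof of Theorem \ref{main} applies unchanged, which confirms that it does not rely on a potential in disguise.

\section{Conclusion}\label{conclusion}
We have shown that, on a connected DC grid with positive line coefficients and angle penalties, the equilibria of the generation game correspond to the fixed points of a clipped average of neighboring angles. This map is a contraction, so the equilibrium exists and is unique. Weak coupling is used only for the convergence of the best response algorithms. The AC power flow model is not covered by this argument and is a natural next case.

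\appendices
\section{Proof of Lemma \ref{lem}}\label{appA}
\begin{proof}
Choose $p\in(0,1)$ smaller than $B_{ij}/d_i$ for all $i\in\mathcal{N}$ and $j\sim i$. Let $\ell_i$ be the number of lines on a shortest path from $i$ to $r$, and set $h_i:=1-p^{\ell_i}$. Then $h_r=0$, and $h_i>0$ for $i\in\mathcal{N}$. Each $i\in\mathcal{N}$ has a neighbor $j$ with $\ell_j=\ell_i-1$, so
\begin{equation*}
1-m_i(\mathbf{h})=\sum_{j\sim i}\frac{B_{ij}}{d_i}\,p^{\ell_j}>p\cdot p^{\ell_i-1}=1-h_i .
\end{equation*}
Hence $c:=\max_{i\in\mathcal{N}}m_i(\mathbf{h})/h_i<1$. Use the norm $\|\mathbf{x}\|:=\max_{i\in\mathcal{N}}|x_i|/h_i$. Since $\med$ changes by no more than its arguments do,
\begin{align*}
|T_i(\mathbf{x})-T_i(\mathbf{y})|&\le|m_i(\mathbf{x}-\mathbf{y})|\\
&\le m_i(\mathbf{h})\,\|\mathbf{x}-\mathbf{y}\|\le c\,h_i\|\mathbf{x}-\mathbf{y}\|.
\end{align*}
Dividing by $h_i$ gives $\|T(\mathbf{x})-T(\mathbf{y})\|\le c\|\mathbf{x}-\mathbf{y}\|$.
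\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}
\begin{proof}
Let $\mathbf{P}\in\mathbb{R}^N$ and $\bth=\mathbf{S}\mathbf{P}$. For $i\in\mathcal{N}_g$, condition \eqref{E} says that $P_i$ has its prescribed value. For $i\in\mathcal{N}_d$, Proposition \ref{prop} applied to \eqref{inverse} shows that \eqref{E} is the best response condition \eqref{BR}. Thus $\mathbf{P}$ is an NE if and only if \eqref{E} holds for all $i\in\mathcal{N}$. By Proposition \ref{prop} applied to \eqref{flow}, this happens if and only if $\bth=T(\bth)$. By Lemma \ref{lem}, there is exactly one such $\bth$, and hence exactly one NE $\mathbf{P}=-\mathbf{B}\bth$. Subtracting $\bar g_{-i}$ from \eqref{BR} and dividing by $s_{ii}$ gives \eqref{net}.
\end{proof}

\section{Proof of Theorem \ref{conv}}\label{appC}
\begin{proof}
By \eqref{net}, the update \eqref{update} leaves $\mathbf{P}^*$ unchanged. Since $s_{ij}\ge0$, a player $i$ that updates at step $n$ has
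\begin{equation*}
|P_i^{(n+1)}-P_i^*|\le|\bar g_{-i}^{(n)}-\bar g_{-i}^{*}|/s_{ii}\le\kappa e_n .
\end{equation*}
The other players keep their errors, so $e_{n+1}\le e_n$. Consequently, once every player has updated at step $n$ or later, all errors are at most $\kappa e_n$. If every player updates infinitely often, this reduction repeats indefinitely, and $e_n\to0$. In the IUA it occurs at every step. In the RUA and the PDA, the probability that player $i$ never updates after step $n$ is $\lim_{t\to\infty}(1-\tau_i)^t=0$. A countable union over $i$ and $n$ shows that, almost surely, every player updates infinitely often.
\end{proof}

\end{document}
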